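\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\D{\mathbb{D}}
\def\I{\mathbb{I}}
\def\sA{\mathcal{A}}
\def\sE{\mathcal{E}}
\def\sK{\mathcal{K}}
\def\sL{\mathcal{L}}
\def\sX{\mathcal{X}}
\def\sY{\mathcal{Y}}
\def\hf{\widehat{f}}
\def\tf{\widetilde{f}}
\def\hH{\widehat{H}}
\def\hq{\widehat{q}}
\def\ha{\widehat{a}}
\newcommand{\hpdsplit}{\texttt{HPD-split}}
\newcommand{\cdsplit}{\texttt{CD-split}}
\newcommand{\hpdbal}{\texttt{HPD-balance}}

\title{\hpdbal: conformal regions that match the oracle's average size to second order}
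\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\hpdsplit{} turns a conditional density estimate into a conformal region that converges to the highest predictive density (hpd) set. We show that its average size can exceed that of the hpd set by the order of the estimation error, and we introduce \hpdbal, a calibration step without tuning parameters that squares this error. A sup-norm error $\varepsilon$ gives conditional coverage error and disagreement with the hpd set of order $\varepsilon+n^{-1/2}$, while the average size is within $O(\varepsilon^2+1/n)$ of the oracle's. No marginally valid method improves on $\varepsilon^2$. For $\beta$-H\"older densities with $d$ features and a scalar target, the average excess size has order $n^{-2\beta/(2\beta+d+1)}$, which we prove to be the minimax rate. Existing theory for conformal hpd sets gives $n^{-\beta/(2\beta+d)}$, up to logarithms. \hpdbal{} also has exact local validity on any chosen partition. Finally, we show that convergence to the hpd set needs neither uniform consistency, nor a bounded target, nor smoothness.
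\end{abstract}

\section{Goals for Highest Density Conformal Regions}
\label{sec:goals}

A prediction region is a set $C(X)\subseteq\sY$ of plausible values for a target $Y$, given features $X\in\sX$. In the split method it is built from a training set $\D'$ and a calibration set $\D=\{(X_i,Y_i):i\le n\}$. We write $(X,Y)=(X_{n+1},Y_{n+1})$ for the new instance and fix $\alpha\in(0,1)$. The target has a conditional density $f(y|x)$ with respect to a $\sigma$-finite measure $\mu$, and $|C|=\mu(C)$ is the size of a region. The first goal is coverage.

\begin{definition}
A region is \emph{marginally valid} if $\P(Y\in C(X))\ge1-\alpha$. It is \emph{locally valid} for a partition $\sA$ of $\sX$ if $\P(Y\in C(X)\mid X\in A)\ge1-\alpha$ for each $A\in\sA$.
\end{definition}

Informative regions cannot guarantee coverage at every $x$ for all distributions \citep{Vovk2012,Lei2014}. One therefore measures how far they are from it.

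\begin{definition}
The \emph{conditional coverage error} is $e=\int_{C(X)}f(y|X)\,d\mu(y)-(1-\alpha)$.
\end{definition}

By Markov's inequality, $\E[e^2]\to0$ implies asymptotic conditional validity in the sense of \citet{Izbicki2022}. The second goal is to approach the smallest region with $e=0$.

\begin{definition}
Let $H(z|x)=\int_{\{y:f(y|x)\le z\}}f(y|x)\,d\mu(y)$ and $q(x)=\inf\{z:H(z|x)\ge\alpha\}$. The \emph{hpd set} is $C^*(x)=\{y:f(y|x)>q(x)\}$. A method \emph{converges to the hpd set} if its \emph{disagreement} $\P(Y\in C(X)\triangle C^*(X))$ tends to zero.
\end{definition}

The third goal concerns the quantity by which the efficiency of a method is usually reported, its average size.

\begin{definition}
The \emph{excess size} is $S=|C(X)|-|C^*(X)|$, and $\E[S]$ is the \emph{average excess size}.
\end{definition}

Since undercovering the hard instances can make $\E[S]$ negative, we ask for $|\E[S]|$ to be small together with the first two goals.

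The main theorem of \citet[Section 4.2]{Izbicki2022} states that \hpdsplit{} converges to the hpd set and is asymptotically conditionally valid. It assumes that the density estimate is consistent uniformly in $y$, that $\sY$ is bounded, and that $H(\cdot|x)$ has a bounded derivative which stays away from zero near $q(x)$. It gives no rate. The sharpest results we know are those of \citet{Ohn2026}. For $\beta$-H\"older densities with $d$ features and a $k$-dimensional target, let
\begin{equation}
\label{eq:rates}
\rho_n=n^{-\beta/(2\beta+d)},\qquad \zeta_n=n^{-\beta/(2\beta+d+k)}.
\end{equation}
Up to logarithms, Ohn's two-stage method has coverage error $\rho_n$, which is minimax, and the resulting bound on the excess size is $\rho_n+\zeta_n^2$. For a scalar target the term $\rho_n$ always dominates.

This paper shows that the coverage error need not enter the average size at first order. Our method, \hpdbal, removes that term for an arbitrary density estimate and an arbitrary feature space (Theorem~\ref{thm:main}). Table~\ref{tab:rates} summarizes the rates. For instance, if $\beta=2$, $d=10$ and $k=1$, the size guarantee improves from $n^{-1/7}$ to $n^{-4/15}$. We also prove the original convergence theorem under much weaker hypotheses (Theorem~\ref{thm:converge}).

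\begin{table}[ht]
\centering\small
\begin{tabular}{ll|ccc}
Setting & Method & Coverage error & Disagreement & $|\E[S]|$\\ \hline
Sup-norm error & \hpdsplit & $\varepsilon$ & $\varepsilon$ & $\varepsilon$ (attained)\\
$\varepsilon\ge n^{-1/2}$ & \hpdbal & $\varepsilon$ & $\varepsilon$ & $\varepsilon^2$ (optimal)\\ \hline
H\"older density, & Two-stage, up to logs & $\rho_n$ & $\zeta_n$ & $\rho_n$\\
scalar target & \hpdbal & $\rho_n$ & $\zeta_n$ & $\zeta_n^2$ (optimal)
\end{tabular}
\caption{Orders of the upper bounds. The third row follows from \citet{Ohn2026} and holds uniformly in $x$. The other rows are averages over $X$. The coverage rate in the last row assumes that $f$ is bounded away from zero.}
\label{tab:rates}
\end{table}

Section~\ref{sec:review} reviews the work on which we build, and Section~\ref{sec:method} defines the method. Section~\ref{sec:theory} gives its properties for a general density estimate, and Section~\ref{sec:smooth} applies them to smooth densities. The Appendix contains the proofs.

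\section{Review of related conformal strategies}
\label{sec:review}

\citet{Lei2014} obtained rates for conformal hpd sets by calibrating within a partition of the feature space. \cdsplit{} chooses the partition from the estimated density, and \hpdsplit{} replaces the partition by a score that is approximately independent of the features \citep{Izbicki2022}. \citet{Sampson2024} conformalize the estimated density threshold instead. For scores of the \hpdsplit{} type, the conditional coverage error has been bounded by the total variation error of the estimate \citep{Plassier2025,Park2026}; see also \citet{Laplante2026}. \citet[Chapter 5]{Angelopoulos2024} derive oracle convergence of related scores from consistency in total variation.

The size of a region is tied to its coverage by an identity, which is Lemma 3.1 of \citet{Ohn2026} and belongs to the excess-mass approach of \citet{Polonik1995}. If $H(q(X)|X)=\alpha$, then integrating $1-f/q$ over $C$ and over $C^*$ gives
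\begin{equation}
\label{eq:identity}
S=\frac{e}{q(X)}+\sE,\qquad
\sE=\frac1{q(X)}\int_{C(X)\triangle C^*(X)}|f(y|X)-q(X)|\,d\mu(y).
\end{equation}
Ohn studies the two terms separately. That paper also finds the exponent $2p/(p+1)$ for the shape error of level sets under $L^p$ estimation error, and identifies the leading term in the coverage error of \hpdsplit. We prove the versions of these facts that we need. Our contribution is the cancellation of the first term in \eqref{eq:identity}, at no cost in the other rates.

The tool for this is the randomized quantile regression calibration of \citet{Gibbs2025}, which gives exact coverage under a finite-dimensional family of weights. Related coverage bounds appear in \citet{Duchi2025} and \citet{Min2026}, and \citet{Kiyani2024} minimize size under such constraints. Turning a first-order bias into a product of errors is the idea of Neyman orthogonality \citep{Chernozhukov2018}, which \citet{Yang2024} apply to coverage under covariate shift.

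\section{Conformal predictions that balance the size}
\label{sec:method}

\subsection{\hpdsplit}

Let $\hf(\cdot|x)$ be a probability density fitted on $\D'$. Define $\hH$ and $\hq$ as $H$ and $q$, with $\hf$ in place of $f$. Both $q$ and $\hq$ are positive. Following \citet{Romano2020}, we break ties with an independent uniform variable $\xi$ for each instance:
\[
U(x,y)=(1-\xi)\,\hH\big(\hf(y|x)-\,\big|\,x\big)+\xi\,\hH\big(\hf(y|x)\,\big|\,x\big).
\]
We regard $\xi$ as an extra coordinate of $y$ and multiply $\mu$ by Lebesgue measure on $[0,1]$, so coverage and size are averaged over $\xi$. The score is uniform on $[0,1]$ when $y$ is drawn from $\hf(\cdot|x)$. Write $U_i=U(X_i,Y_i)$.

\begin{definition}
A region $C(x)$ has \emph{level} $a\in[0,1]$ if
$\{y:U(x,y)>a\}\subseteq C(x)\subseteq\{y:U(x,y)\ge a\}$.
\end{definition}

\hpdsplit{} returns $\{y:U(X,y)\ge\ha\}$, where $\ha$ is the $\lfloor n\alpha\rfloor$-th smallest of $U_1,\ldots,U_n$ (zero if $n\alpha<1$). The \emph{unrandomized} version of \citet{Izbicki2022} takes $\xi=1$.

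\subsection{\hpdbal}

By \eqref{eq:identity}, a unit of coverage at $x$ costs $1/q(x)$ units of size. \hpdsplit{} makes $\E[e]$ nearly zero, but it does not do so for $\E[e/q(X)]$. We therefore add one constraint, with the estimated cost
\[
w(x)=1/\hq(x).
\]
If $\E[w(X)e]=0$, then $\E[e/q(X)]=\E[e\,(1/q(X)-1/\hq(X))]$ is a product of two errors.

Let $\sA$ be a partition of $\sX$ with at most $J$ elements, which may depend on $\D'$. It is needed only if local validity is wanted, and the default is $\sA=\{\sX\}$.

\begin{definition}[\hpdbal]
\label{def:method}
For $u\in[0,1]$, let $\eta(u)$ be the solution with the smallest Euclidean norm of
\begin{equation}
\label{eq:lp}
\begin{aligned}
&\text{maximize } \sum_{i\le n}\eta_iU_i+\eta_{n+1}u\quad\text{over }\eta\in[\alpha-1,\alpha]^{n+1},\\
&\text{subject to }\sum_{i:X_i\in A}\eta_i=\sum_{i:X_i\in A}\eta_i\,w(X_i)=0\quad\text{for each }A\in\sA.
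\end{aligned}
\end{equation}
Draw an independent $V$, uniform on $(\alpha-1,\alpha)$, and return
\[
C(X)=\{y:\eta_{n+1}(U(X,y))>V\}.
\]
\end{definition}

This is the construction of \citet{Gibbs2025} with the score $U$ and, in each element of $\sA$, the two features $1$ and $1/\hq$. Adding the optimality inequalities at $u$ and $u'$ gives $(u'-u)(\eta_{n+1}(u')-\eta_{n+1}(u))\ge0$. Hence $C(X)$ has level
\[
\ha=\inf\{u\in[0,1]:\eta_{n+1}(u)>V\},\qquad \inf\emptyset=1,
\]
which can be found by bisection. The output is thus still a highest density region of $\hf$.

\section{Theoretical properties of \hpdbal{} and \hpdsplit}
\label{sec:theory}

Throughout, $(X_1,Y_1),\ldots,(X_{n+1},Y_{n+1})$ are i.i.d.\ and independent of $\D'$.

\subsection{Marginal and local validity}

The first property is a special case of the results of \citet{Gibbs2025}.

\begin{theorem}
\label{thm:valid}
For each $A\in\sA$, \hpdbal{} satisfies $\E[e\,\I(X\in A)\mid\D']=0$. In particular, it is locally and marginally valid. If $w$ is bounded, then also $\E[e\,w(X)\I(X\in A)\mid\D']=0$.
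\end{theorem}

\subsection{Convergence and conditional coverage without regularity}

Let $F_x(u)=\P(U_{n+1}\le u\mid X=x,\D')$. We use two measures of the error of $\hf$:
\[
v(x)=\frac12\int|\hf(y|x)-f(y|x)|\,d\mu(y),\qquad
\tau(x)=\sup_{0\le u\le1}\Big\{|F_x(u)-u|-\frac{|u-\alpha|}2\Big\}.
\]
Since the score is uniform under $\hf$, we have $0\le\tau\le v$. The next result shows that the extra constraint does not harm conditional coverage. It needs no condition on $f$, on $\hf$, or on the distribution of $w(X)$.

\begin{theorem}
\label{thm:coverage}
There is a constant $K$, depending only on $\alpha$, such that \hpdbal{} satisfies
\[
\E[(\ha-\alpha)^2]+\E[e^2]\le K\big(\E[\tau(X)^2]+J/n\big).
\]
\hpdsplit{} satisfies the same bound with $J=1$.
\end{theorem}

For convergence, it suffices that the estimate be consistent at the new instance.

\begin{assumption}
\label{ass:consistent}
The distribution of $(X,Y)$ is fixed, and $\hf(Y|X)-f(Y|X)\to0$ in probability.
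\end{assumption}

\begin{theorem}
\label{thm:converge}
Under Assumption~\ref{ass:consistent}, \hpdsplit, and \hpdbal{} with $J=o(n)$, satisfy $\E[e^2]\to0$ and
\[
\P\big(Y\in C(X),\,f(Y|X)<q(X)\big)+\P\big(Y\notin C(X),\,f(Y|X)>q(X)\big)\to0.
\]
If also $\P(f(Y|X)=q(X))=0$, then these methods and unrandomized \hpdsplit{} converge to the hpd set and are asymptotically conditionally valid.
\end{theorem}

The hypotheses of \citet{Izbicki2022} imply both conditions, so Theorem~\ref{thm:converge} contains their theorem on \hpdsplit. Its first part covers all densities, including discrete and unbounded targets. In contrast with their theorems on \cdsplit, the elements of the partition need not shrink.

\subsection{Second-order accuracy of the average size}

For rates, we use a condition on $H$ near the threshold.

\begin{assumption}
\label{ass:margin}
$\mu(\sY)<\infty$, and there are $M,t_0>0$ such that, for all $x$ and $|t|\le t_0$,
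\[
|t|/M\le|H(q(x)+t\,|\,x)-\alpha|\le M|t|.
\]
\end{assumption}

This follows from the assumptions of \citet{Izbicki2022} when the radius of their neighborhood of $q(x)$ does not depend on $x$. The shape of the region is governed by
\[
B(x)=q(x)\int\Big(|\hf(y|x)-f(y|x)|-\tfrac12|f(y|x)-q(x)|\Big)_+d\mu(y),
\]
which ignores errors that are small compared with the distance to the threshold. The following is our main result.

\begin{theorem}
\label{thm:main}
Let $R=\E[\tau(X)^2+B(X)]+J/n$. Under Assumption~\ref{ass:margin}, there is a constant $K$, depending only on $\alpha,M,t_0$ and $\mu(\sY)$, such that \hpdbal{} satisfies:
\begin{enumerate}
\item[(a)] $\E[e^2]\le KR$ and $\P(Y\in C(X)\triangle C^*(X))\le K\sqrt R$.
\item[(b)] $\displaystyle|\E[S]|\le\E\sum_{A\in\sA}\big|\E[S\,\I(X\in A)\mid\D']\big|\le KR$.
\item[(c)] $\E\big|\E[S\mid\D,\D']\big|\le K\big(R+\sqrt{J/n}\big)$.
\end{enumerate}
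Part (a) also holds for \hpdsplit, with $J=1$.
\end{theorem}

Part (b) shows that the cancellation occurs within each element of the partition and for each fitted $\hf$. Part (c) shows that, up to a parametric term, it also occurs for the calibration set at hand. The quantity $R$ is controlled by familiar losses.

\begin{corollary}
\label{cor:lp}
Let $p\in[1,\infty]$ and $\varepsilon^2=\E\|\hf(\cdot|X)-f(\cdot|X)\|_{L^p(\mu)}^2$. Suppose that Assumption~\ref{ass:margin} holds and, if $p<\infty$, that $q\le M$. Then $\E[e^2]\le K(\varepsilon^2+J/n)$ and
\[
R\le K\big(\varepsilon^{2p/(p+1)}+J/n\big),
\]
where $p/(p+1)=1$ for $p=\infty$. In particular, a sup-norm error $\varepsilon$ gives $|\E[S]|\le K(\varepsilon^2+J/n)$.
\end{corollary}

The consistency assumption of \citet{Izbicki2022} says that, for some $\delta_n\to0$, the mean squared sup-norm error given $\hf$ exceeds $\delta_n$ with probability at most $\delta_n$. Applying the corollary given $\D'$, and using $|S|\le\mu(\sY)$, yields $|\E[S]|\le K(\delta_n+J/n)$ under that assumption.

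\subsection{Comparison to other methods}

\hpdsplit{} does not have the second-order property.

\begin{theorem}
\label{thm:first}
There are a distribution satisfying Assumption~\ref{ass:margin} and constants $c,n_0>0$ with the following property. For each $\varepsilon\in(0,\alpha]$ there is an $\hf$ with $\sup|\hf-f|\le\varepsilon$ for which \hpdsplit{} has $\E[S]\ge c\varepsilon$ for all $n\ge n_0$.
\end{theorem}

Next, no method improves the exponent in Corollary~\ref{cor:lp}, whether or not it uses level sets of $\hf$. The formulation, in which only the accuracy of a given estimate is known, follows \citet{Balakrishnan2023}.

\begin{theorem}
\label{thm:lower}
Let $X$ be uniform on $[0,1]^d$ and let $\sY=[0,1]^k$, with Lebesgue measure. There are a density $g$ and constants $M,t_0,c>0$ such that the following holds for all $n$, $p\in[1,\infty]$ and $\varepsilon\in(0,1]$. Let $\mathcal F$ consist of the $f$ that satisfy Assumption~\ref{ass:margin} and $\sup_x\|f(\cdot|x)-g\|_p\le\varepsilon$. Every possibly randomized region built from $g$ and $2n$ observations has
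\[
\sup_{f\in\mathcal F}\P(Y\in C(X)\triangle C^*(X))\ge c\,\varepsilon^{p/(p+1)}.
\]
If it is marginally valid on $\mathcal F$, then $\sup_{f\in\mathcal F}\E[S]\ge c\,\varepsilon^{2p/(p+1)}$.
\end{theorem}

\section{Application to smooth conditional densities}
\label{sec:smooth}

Let $\sX=[0,1]^d$, $\sY=[0,1]^k$ and $\beta\ge1$, and let $\D'$ consist of $n$ i.i.d.\ instances $(X_i',Y_i')$. Let $\mathcal H$ be the class of distributions such that Assumption~\ref{ass:margin} holds, $X$ has a density with values in $[1/L,L]$, and $(x,y)\mapsto f(y|x)$ has $\beta$-H\"older norm at most $L$.

Our estimator uses a different bandwidth in $x$ for each resolution in $y$. Let $\Pi_j$ be the $L^2(\sY)$ projection onto the functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $2^{-j}$. Let $Q_0=\Pi_0$ and $Q_j=\Pi_j-\Pi_{j-1}$, with kernels $Q_j(y,y')$. Let $j_n$ be the largest $j$ with $2^j\le n^{1/(2\beta+d+k)}$, and set
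\[
\tf(y|x)=\sum_{j=0}^{j_n}\sum_{i=1}^n\ell_i^{h_j}(x)\,Q_j(y,Y_i'),\qquad
h_j=(2^{jk}/n)^{1/(2\beta+d)}.
\]
Here $\ell_i^h(x)$ are the local polynomial weights specified in Appendix~\ref{app:smooth}. Finally, let $\hf=\tf_+/\int\tf_+\,dy$ if this integral is at least $1/2$, and $\hf=1$ otherwise.

\begin{theorem}
\label{thm:smooth}
With this estimate, $J=1$, and the rates \eqref{eq:rates}, \hpdbal{} satisfies the following, uniformly over $\mathcal H$.
\begin{enumerate}
\item[(a)] $|\E[S]|\le K\zeta_n^2$ and $\P(Y\in C(X)\triangle C^*(X))\le K\zeta_n$.
\item[(b)] If $f\ge1/L$ and $\beta k<2\beta+d$, then $\E[e^2]\le K\rho_n^2$. The second condition always holds for $k\le2$.
\end{enumerate}
Conversely, let $L$ and $M$ be large enough and $t_0$ small enough.
\begin{enumerate}
\item[(c)] Every method has $\sup_{\mathcal H}\P(Y\in C(X)\triangle C^*(X))\ge c\zeta_n$, and every method that is marginally valid on $\mathcal H$ has $\sup_{\mathcal H}\E[S]\ge c\zeta_n^2$.
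\end{enumerate}
\end{theorem}

Thus $\zeta_n^2$ is the minimax average excess size, with no logarithmic factor. It is polynomially smaller than $\rho_n$ whenever $k<2\beta+d$. The rate in (b) is that of the coverage lower bound in \citet[Theorem 4.2]{Ohn2026}. That theorem also contains lower bounds for the symmetric difference and for $\sE$, proved with hypotheses that share one threshold. We use the same device in (c), since it lets marginal validity transfer the bound from $\sE$ to $S$.

\section{Final Remarks}

One linear constraint, weighted by the reciprocal of the estimated threshold, makes the average size of a conformal hpd set accurate to second order. The constraint needs no smoothing over the features, so the dimension enters only through the density estimate.

The size guarantee concerns averages over the elements of a partition. At a single $x$, the first-order term in \eqref{eq:identity} remains. Assumption~\ref{ass:margin} excludes discrete targets, for which we prove only validity, the coverage bound and convergence. The estimator in Section~\ref{sec:smooth} uses $\beta$ and $L$. We have not shown that the term $J/n$ is necessary, and we have not evaluated the method empirically.

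\appendix
\section{Proofs}

Appendix~\ref{app:valid} proves validity. Appendix~\ref{app:level} controls the level $\ha$, which is used in Appendix~\ref{app:converge} for convergence and in Appendix~\ref{app:main} for the main theorem. Appendices~\ref{app:lower} and~\ref{app:smooth} treat the lower bounds and smooth densities. The constants $K$ and $c$ may change from line to line. In Appendices~\ref{app:valid}, \ref{app:level} and~\ref{app:main} we argue given $\D'$, and the statements follow by averaging over $\D'$.

\subsection{Proof of Theorem~\ref{thm:valid}}
\label{app:valid}

\begin{proof}
Let $\eta=\eta(U_{n+1})$. Given all the instances, $Y\in C(X)$ with probability $\eta_{n+1}+1-\alpha$. The minimum-norm solution of \eqref{eq:lp} is unique, hence equivariant under permutations, so the pairs $(X_i,\eta_i)$ are exchangeable. For $\phi=\I_A$, and for $\phi=w\I_A$ when $w$ is bounded,
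\[
\E[\phi(X)e]=\E[\phi(X_{n+1})\eta_{n+1}]=\frac1{n+1}\E\sum_{i\le n+1}\phi(X_i)\eta_i=0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coverage}}
\label{app:level}

Let $\lambda(t)=\max\{\alpha t,(\alpha-1)t\}$. Let $\sL$ be the space of functions on $\sX$ that are affine in $w$ on each element of $\sA$, and write $a_i=a(X_i)$. The program \eqref{eq:lp}, with $u=U_{n+1}$, is the dual of the quantile regression
\begin{equation}
\label{eq:qr}
\min_{a\in\sL}\sum_i\lambda(U_i-a_i).
\end{equation}
By linear programming duality, $a\in\sL$ and a feasible $\eta$ are both optimal if and only if
\begin{equation}
\label{eq:slack}
\eta_i=\alpha\text{ when }U_i>a_i,\qquad \eta_i=\alpha-1\text{ when }U_i<a_i.
\end{equation}
Write $[t]$ for the projection of $t$ onto $[0,1]$.

\begin{lemma}
\label{lem:fit}
Let $a$ be any measurable solution of \eqref{eq:qr} on $m$ i.i.d.\ instances. For a constant $K$ depending only on $\alpha$,
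\[
\E\sum_{i\le m}([a_i]-\alpha)^2+\E\,\#\{i:U_i=a_i\}\le K\big(m\,\E[\tau(X)^2]+J\big).
\]
\end{lemma}

\begin{proof}
Condition on the features. The problem separates over the elements of $\sA$. Fix one element and sort its instances by $w_i=w(X_i)$. Let $\tau_i=\tau(X_i)$, and let $\sK$ be the set of vectors $([b_0+b_1w_i]-\alpha)_i$ with $b_0,b_1\in\mathbb R$. For $z\in\sK$, put
\[
\Xi(z)=\sum_i\int_0^{z_i}\big\{\I(U_i\le\alpha+t)-F_{X_i}(\alpha+t)\big\}\,dt.
\]
Let $\hat z_i=[a_i]-\alpha$. The constant $\alpha$ belongs to $\sL$, and projecting $a_i$ cannot increase the loss because $U_i\in[0,1]$. Hence
\[
0\ge\sum_i\{\lambda(U_i-\alpha-\hat z_i)-\lambda(U_i-\alpha)\}
=\Xi(\hat z)+\sum_i\int_0^{\hat z_i}\{F_{X_i}(\alpha+t)-\alpha\}\,dt.
\]
By the definition of $\tau$, the last integral is at least $\hat z_i^2/4-\tau_i|\hat z_i|\ge\hat z_i^2/8-2\tau_i^2$. Therefore
\begin{equation}
\label{eq:basic}
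\frac{\|\hat z\|^2}{16}\le2\sum_i\tau_i^2+\sup_{z\in\sK}\Big\{|\Xi(z)|-\frac{\|z\|^2}{16}\Big\}.
\end{equation}

We show that the supremum has bounded expectation, whatever the $w_i$. For $r\ge1$, let $\sK_r=\{z\in\sK:\|z\|\le r\}$. The coordinates at which the projection is active form an initial and a final segment, and each has absolute value at least $\min(\alpha,1-\alpha)$. For $z\in\sK_r$ there are thus at most $Kr^4$ choices of the two segments. For each choice, $z$ is constant on each segment and affine in $w_i$ between them, so it lies in a linear space of dimension at most four. It follows that $\sK_r$ is covered by $Kr^4(3r/t)^4$ balls of radius $t\le r$.

By Hoeffding's inequality, $\Xi$ has sub-Gaussian increments for the Euclidean distance, and $\Xi(0)=0$. Dudley's bound \citep[Corollary 2.2.5]{vdVW1996} shows that $\Xi_r=\sup_{\sK_r}|\Xi|$ satisfies $\E[\Xi_r^4]\le Kr^4\log^2(2r)$. Since $(s-t)_+\le s^4/t^3$ for $s\ge0$ and $t>0$, the expected supremum in \eqref{eq:basic} is at most
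\[
\E[\Xi_1]+\sum_{r=2,4,8,\ldots}\E(\Xi_r-r^2/64)_+\le K+K\sum_{r=2,4,8,\ldots}\frac{\log^2(2r)}{r^2}\le K.
\]
Summing \eqref{eq:basic} over $\sA$ bounds the first term of the lemma.

For the second term, note that $U>0$ implies $\hf>0$, and that $U$ is uniform under $\hf$. Hence $F_x$ has no atom in $(0,1]$. Almost surely, no three of the points $(w_i,U_i)$ with $U_i>0$ lie on the graph of an affine function. If $U_i=a_i=0$, then $[a_i]-\alpha=-\alpha$. Thus $\#\{i:U_i=a_i\}\le2J+\alpha^{-2}\sum_i([a_i]-\alpha)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
The miscoverage of a region with level $\ha$ lies between $F_X(\ha-)$ and $F_X(\ha)$. Hence $|e|\le\tau(X)+\frac32|\ha-\alpha|$, and it suffices to bound $\E[(\ha-\alpha)^2]$.

Consider \hpdbal. Let $(a_i)_{i\le n+1}$ be the optimal vector of fitted values in \eqref{eq:qr} with the smallest norm. By exchangeability and Lemma~\ref{lem:fit},
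\begin{equation}
\label{eq:testfit}
\E([a_{n+1}]-\alpha)^2+\P(U_{n+1}=a_{n+1})\le K\big(\E[\tau(X)^2]+J/n\big).
\end{equation}
We claim that $[a_{n+1}]$ lies between $U_{n+1}$ and $\ha$. Suppose that $[a_{n+1}]<u<\min(U_{n+1},\ha)$ for some $u$. Replacing $U_{n+1}$ by $u$ preserves \eqref{eq:slack}, so $a$ remains optimal. Then $\eta_{n+1}(u)=\alpha>V$, which contradicts $u<\ha$. In the same way, $\max(U_{n+1},\ha)<u<[a_{n+1}]$ would give $\eta_{n+1}(u)=\alpha-1<V$, which contradicts $u>\ha$.

By the claim, $|[a_{n+1}]-\alpha|\ge|\ha-\alpha|/2$ if $\ha\ge\alpha$ and $U_{n+1}>(1+\alpha)/2$, and also if $\ha<\alpha$ and $U_{n+1}\le\alpha/2$. Let $c=\min(\alpha,1-\alpha)/8$. Given $X$, the score $U_{n+1}$ is independent of $\ha$, and each of these two conditions on $U_{n+1}$ has probability at least $2c-\tau(X)$. Therefore
\[
\E[(\ha-\alpha)^2]\le\frac4c\,\E([a_{n+1}]-\alpha)^2+\P(\tau(X)>c).
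\]
Now apply \eqref{eq:testfit} and Markov's inequality.

For \hpdsplit{} we may assume $n\alpha\ge1$. The cdf $\bar F=\E[F_X]$ satisfies $|\bar F(u)-u|\le\E[\tau(X)]+|u-\alpha|/2$. Write $U_i=\bar F^{-1}(W_i)$ with i.i.d.\ uniform $W_i$, and let $W$ be their $\lfloor n\alpha\rfloor$-th order statistic. Then $\bar F(\ha-)\le W\le\bar F(\ha)$, so $|\ha-\alpha|\le2|W-\alpha|+2\E[\tau(X)]$. Finally, $\E[(W-\alpha)^2]\le K/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converge}}
\label{app:converge}

\begin{proof}
Let $Z=f(Y|X)$ and $\hat Z=\hf(Y|X)$. Since $Z>0$ almost surely, $\E[v(X)]=\E(1-\hat Z/Z)_+\to0$. Theorem~\ref{thm:coverage} gives $\E[e^2]\to0$ and $\ha=\alpha+o_\P(1)$.

Define $Z'$ and $\hat Z'$ in the same way from a conditionally independent copy of $Y$ given $X$. For each $t>0$,
\[
\P(Z'>Z,\ \hat Z'\le\hat Z)\le\P(0<Z'-Z\le2t)+2\P(|\hat Z-Z|>t).
\]
Thus the left side tends to zero and, by symmetry, so does $\P(Z'<Z,\ \hat Z'\ge\hat Z)$. Now $\hH(\hat Z|X)$ and $\hH(\hat Z-|X)$ are within $v(X)$ of the probabilities of $\{\hat Z'\le\hat Z\}$ and $\{\hat Z'<\hat Z\}$ given $(X,Y,\D')$. It follows that
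\begin{equation}
\label{eq:sandwich}
H(Z-|X)-o_\P(1)\le U_{n+1}\le\hH(\hat Z|X)\le H(Z|X)+o_\P(1).
\end{equation}
If $Y\in C(X)$ and $Z<q(X)$, then $U_{n+1}\ge\ha$ and $H(Z|X)<\alpha$. If $Y\notin C(X)$ and $Z>q(X)$, then $U_{n+1}\le\ha$ and $H(Z-|X)\ge\alpha$. By \eqref{eq:sandwich}, for each $t>0$ the probability that either event occurs is at most
\[
\P(|U_{n+1}-\alpha|\le t)+o(1)\le2t+\E[v(X)]+o(1).
\]
This proves the assertions about the randomized methods.

Now let $C$ be the unrandomized region and assume $\P(Z=q(X))=0$. Its scores dominate the randomized scores, so its cutoff is at least $\alpha-o_\P(1)$. By \eqref{eq:sandwich}, for each $t>0$,
\[
\P(Y\in C(X)\setminus C^*(X))\le\P(\alpha-t\le H(Z|X)<\alpha)+o(1).
\]
The law of $H(Z|X)$ is fixed, so the left side tends to zero. The split method is marginally valid, so $\P(Y\in C(X))\ge1-\alpha=\P(Y\in C^*(X))$. Hence $\P(Y\in C^*(X)\setminus C(X))$ also tends to zero. Finally, $\E|e|$ is at most the disagreement.
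\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:lp}}
\label{app:main}

Fix $x$ and omit it from the notation. Write $P$ for the measure with density $f$. Since $\alpha\le H(q)\le q\mu(\sY)$, and likewise for $\hq$, both thresholds are at least $q_0=\alpha/\mu(\sY)$. In particular, $w\le1/q_0$. Decrease $t_0$ so that $t_0\le q_0/2$. Assumption~\ref{ass:margin} gives $P(C^*)=1-\alpha$ and, for all $t\ge0$,
\begin{equation}
\label{eq:band}
P(|f-q|\le t)\le Kt,\qquad \mu(|f-q|\le t)\le Kt/q.
\end{equation}
The second bound follows from the first if $t\le q/2$, and from $\mu(\sY)<\infty$ otherwise.

A region $C$ with level $a$ has a \emph{threshold} $s\in[0,\infty]$, in the sense that $\{\hf>s\}\subseteq C\subseteq\{\hf\ge s\}$ up to null sets. Indeed, $\{U=a,\hf>0\}$ is null, so one may take $s=\inf\{z\ge0:\hH(z)\ge a\}$ for $a<1$, and $s=\infty$ for $a=1$.

\begin{lemma}
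\label{lem:geometry}
Under Assumption~\ref{ass:margin}, let $C$ have threshold $s$ and coverage error $e$, and let $r^2=e^2+B$. Then
\begin{gather*}
\min(|s-q|,2t_0)+P(C\triangle C^*)\le Kr,\\
\sE+\int_{C\triangle C^*}|\hf-f|\,d\mu\le Kr^2.
\end{gather*}
\end{lemma}

\begin{proof}
Let $b=(|\hf-f|-|f-q|/2)_+$, so that $B=q\int b\,d\mu$. Let $\sigma=|s-q|$ and $t=\min(\sigma/2,t_0)$. We first show that $t\le Kr$, and may assume $t>0$.

Suppose $s\ge q+2t$. On $C\cap\{f\le q+t\}$ we have $\hf\ge q+2t$, hence $b\ge t/2$ and $f\le4qb/t$. Therefore
\[
1-\alpha+e\le P(f>q+t)+4B/t\le1-\alpha-t/M+4B/t.
\]
Suppose $s\le q-2t$. On $C^c\cap\{f>q-t\}$ we have $\hf\le q-2t$, hence $b\ge t/2$ and $f\le q+2b\le4qb/t$. Therefore
\[
\alpha-e\le H(q-t)+4B/t\le\alpha-t/M+4B/t.
\]
In both cases $t^2\le M|e|t+4MB$, so $t\le Kr$.

If $\sigma\ge2t_0$, then $r\ge1/K$. The remaining claims then hold because their left sides are bounded by a constant. Assume therefore that $\sigma<2t_0$, so that $\sigma\le Kr$. On $C\triangle C^*$,
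\[
|f-q|\le|\hf-f|+\sigma\le|f-q|/2+b+\sigma,
\]
and so $|f-q|\le4\max(b,\sigma)$. By \eqref{eq:band},
\[
I:=\int_{C\triangle C^*}|f-q|\,d\mu\le4\int b\,d\mu+4\sigma\,\mu(|f-q|\le4\sigma)\le Kr^2/q.
\]
This bounds $\sE=I/q$ and $\int_{C\triangle C^*}|\hf-f|\,d\mu\le I/2+B/q$. Finally, for every $t'>0$,
\[
P(C\triangle C^*)\le P(|f-q|\le t')+(q/t'+1)I\le K(t'+r^2/t'+r^2).
\]
Let $t'$ decrease to $r$, and use that the left side is at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Theorem~\ref{thm:coverage} and Lemma~\ref{lem:geometry}.

The region $\{U>\alpha\}$ has threshold $\hq$ and coverage error $\alpha-F_x(\alpha)$, which is at most $\tau$ in absolute value. Lemma~\ref{lem:geometry} and $q,\hq\ge q_0$ give $|1/q-w|\le K(\tau+\sqrt B)$. By \eqref{eq:identity} and Lemma~\ref{lem:geometry}, now applied to the conformal region,
\[
|S-w(X)e|\le|e|\,|1/q(X)-w(X)|+\sE\le K\big(e^2+\tau(X)^2+B(X)\big).
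\]
By Theorem~\ref{thm:coverage},
\begin{equation}
\label{eq:linear}
\E|S-w(X)e|\le KR.
\end{equation}
Part (b) follows from \eqref{eq:linear} and Theorem~\ref{thm:valid}.

For (c), let $\tilde a\in\sL$ solve \eqref{eq:qr} on $\D$ alone, and let $a$ be as in \eqref{eq:testfit}. If $U_{n+1}>a_{n+1}$, then $Y\in C(X)$ by \eqref{eq:slack}. In that case also $\tilde a(X)\le a_{n+1}$. Otherwise, moving $a$ slightly toward $\tilde a$ would strictly decrease the last loss and, by convexity, would not increase the sum of the first $n$ losses. The case $U_{n+1}<a_{n+1}$ is symmetric. Hence $\I(Y\in C(X))=\I(U_{n+1}>\tilde a(X))$ unless $U_{n+1}=a_{n+1}$, which has probability at most $KR$ by \eqref{eq:testfit}.

For $a'\in\sL$, let $\psi_{a'}(x,u)=w(x)\{\I(u>a'(x))-(1-\alpha)\}$. Write $\Psi(a')$ for its mean and $\Psi_n(a')$ for its average over $\D$. We have shown that
\[
\E\big|\E[w(X)e\mid\D]-\Psi(\tilde a)\big|\le KR.
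\]
The dual constraints and \eqref{eq:slack}, for the fit on $\D$, give $n|\Psi_n(\tilde a)|\le\#\{i\le n:U_i=\tilde a(X_i)\}/q_0$. Hence $\E|\Psi_n(\tilde a)|\le KR$ by Lemma~\ref{lem:fit}. The sets $\{(x,u):u>a'(x)\}$ have VC dimension at most $2J+1$, and $w$ is bounded. So $\E\sup_{\sL}|\Psi_n-\Psi|\le K\sqrt{J/n}$ \citep[Theorems 2.6.4 and 2.14.1]{vdVW1996}. These three bounds and \eqref{eq:linear} prove (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Fix $x$, and let $\Delta=|\hf-f|$, $\delta=\|\Delta\|_p$ and $t=\delta^{p/(p+1)}$. The integrand in $B$ is at most $\Delta\,\I(|f-q|\le2\Delta)$. By \eqref{eq:band},
\[
B\le qt\,\mu(|f-q|\le2t)+q\int_{\{\Delta>t\}}\Delta\,d\mu\le Kt^2,
\]
because the last integral vanishes for $p=\infty$ and is at most $\delta^p/t^{p-1}=t^2$ otherwise. Also, $\tau\le v\le\min(1,K\delta)\le Kt$. Apply Theorem~\ref{thm:coverage} and Jensen's inequality.
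\end{proof}

\subsection{Proofs of the lower bounds}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Let $X$ be uniform on $\{1,2\}$, let $\sY=[0,2]$, and let $f(y|x)=2y/x^2$ on $[0,x]$. Then $H(z|x)=\min(z^2x^2/4,1)$ for $z\ge0$, Assumption~\ref{ass:margin} holds, and $|C^*(x)|=x(1-\sqrt\alpha)$. Take $\hf(\cdot|1)=f(\cdot|1)$ and $\hf(y|2)=(1-\varepsilon)y/2+\varepsilon/2$.

The \hpdsplit{} region is $[x\sqrt{m_x},x]$, where $m_x$ is its miscoverage at $x$, and
\[
m_1=\ha=(1-\varepsilon)m_2+\varepsilon\sqrt{m_2}.
\]
Let $W=(m_1+m_2)/2$ and $\delta=(m_1-m_2)/2=\varepsilon(\sqrt{m_2}-m_2)/2\in[0,\varepsilon/8]$. Then $W$ is distributed as the $\lfloor n\alpha\rfloor$-th uniform order statistic, so $\E[W]\le\alpha$. By concavity of the square root,
\[
\E[S]=\frac12\sum_{x=1}^2x\,\E[\sqrt\alpha-\sqrt{m_x}]\ge\frac{\E[3(\alpha-W)+\delta]}{4\sqrt\alpha}\ge\frac{\E[\delta]}{4\sqrt\alpha}.
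\]
For large $n$, $W\in[\alpha/2,(1+\alpha)/2]$ with probability at least $1/2$. On this event, $m_2\in[\alpha/4,(1+\alpha)/2]$ and so $\delta\ge c\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} and Theorem~\ref{thm:smooth}(c)]
We perturb a base density by translating its level sets, which leaves $H$ unchanged.

\emph{The base density.} Let $g=c_0+T$ be a density on $[0,1]$, where $T:[0,1]\to[0,1/2]$ is smooth, symmetric about $1/2$, strictly increasing on $[0,1/2]$, and equal to $\min(y,1-y)$ for $|y-1/2|\ge(1-\alpha)/8$. Then $1/2\le g\le3/2$. Let $q$ be its threshold and $(y_-,y_+)$ its hpd set. For some $h_0\in(0,1)$, $g$ has slope $1$ within distance $h_0$ of $y_-$, and slope $-1$ within distance $h_0$ of $y_+$. Near $q$ we have $H'(z)=2z$, so Assumption~\ref{ass:margin} holds. We also regard $g$ as the density $y\mapsto g(y_1)$ on $[0,1]^k$.

\emph{The perturbation.} Fix a smooth $\psi$ supported in $(-1,1)$ with $\psi(0)=1$. Choose $a_0\in(0,1/2]$ with $a_0\|\psi'\|_\infty\le1/2$. For $|a|\le a_0$, write the inverse of $z\mapsto z+a\psi(z)$ as $u\mapsto u+aG(a,u)$. The function $G$ is smooth and vanishes for $|u|\ge1$. For $h\le h_0$, let
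\[
g_a(y)=g(y)+ha\,G\Big(a,\frac{y-y_-}h\Big)-ha\,G\Big(-a,\frac{y_+-y}h\Big).
\]
For every $z$, the set $\{g_a>q+hz\}$ is the translate of $\{g>q+hz\}$ by $ha\psi(z)$. Hence $g_a$ is a density with the same $H$ as $g$, and its hpd set is $(y_-+ha,y_++ha)$. Its slope is at least $2/3$ within distance $h$ of $y_-$. Moreover, $|g_a-g|\le Kh|a|$, and $g_a=g$ outside a set of length $4h$.

\emph{The hypotheses.} Let $t=(x,y_2,\ldots,y_k)\in[0,1]^{D}$, where $D=d+k-1$. Divide $[0,1]^D$ into $N^D$ equal cubes. Let $\chi_m$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside cube $m$ and equal to one on the concentric cube of half the side. For $a\in(0,a_0]$ and signs $\omega_m$, define
\[
f_\omega(y|x)=g_{a\sum_m\omega_m\chi_m(t)}(y_1),\qquad\theta=ha,
\]
with $X$ uniform. All the $f_\omega(\cdot|x)$ have the same $H$, and so the same threshold $q$.

Changing one sign changes the law of one observation by at most $K\theta^2hN^{-D}$ in $\chi^2$ divergence. Suppose that
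\begin{equation}
\label{eq:test}
n\theta^2hN^{-D}\le c_1
\end{equation}
for a small constant $c_1$. By Pinsker's inequality, the laws of $2n$ observations are then within $1/2$ in total variation. Under independent uniform signs, every test of $\omega_m$ errs with probability at least $1/4$.

Consider $(x,y)$ with $t$ in the inner part of cube $m$ and $|y_1-y_-|<\theta/2$. Then $y\in C^*(x)$ if and only if $\omega_m=-1$, and $|f_\omega(y|x)-q|\ge\theta/3$. Thus $\I(y\in C(x))$ is a test of $\omega_m$. These points $(x,y)$ have total measure $2^{-D}\theta$. On average over $\omega$, therefore,
\[
\P(Y\in C(X)\triangle C^*(X))\ge c\theta,\qquad\E[\sE]\ge c\theta^2.
\]
Since $q$ is constant, \eqref{eq:identity} and marginal validity give $\E[S]=\E[e]/q+\E[\sE]\ge\E[\sE]$.

\emph{The parameters.} For Theorem~\ref{thm:lower}, take $h=h_0\varepsilon^{p/(p+1)}$ and let $a$ be a small constant. Then $\|f_\omega(\cdot|x)-g\|_p\le Kah^{1+1/p}\le\varepsilon$, and \eqref{eq:test} holds for large $N$.

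For Theorem~\ref{thm:smooth}(c), take $N=\lceil n^{1/(2\beta+d+k)}\rceil$, $h=h_0/N$ and $a=c_2h^{\beta-1}$, with $c_2$ small. Then \eqref{eq:test} holds and $\theta=c_2h^\beta\ge c\zeta_n$. The derivatives of $f_\omega-g$ of each fixed order $i$ are $O(\theta h^{-i})$, so the $\beta$-H\"older norm of $f_\omega$ is bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}(a) and (b)}
\label{app:smooth}

Fix $x$ and $h\in(0,1]$. Let $\pi$ be the vector of monomials on $\mathbb R^d$ of degree less than $\beta$, and set
\[
\pi_i=\pi\Big(\frac{X_i'-x}h\Big)\I(\|X_i'-x\|_\infty\le h),\qquad\Gamma=\frac1{nh^d}\sum_i\pi_i\pi_i^\top.
\]
The design density is bounded above and below, and the rescaled neighborhood of $x$ contains a cube of side $1/2$ with a vertex at the origin. Hence the eigenvalues of $\E[\Gamma]$ lie in $[2/K_0,K_0/2]$, for a constant $K_0=K_0(\beta,d,L)$. Let $\Omega$ be the event that those of $\Gamma$ lie in $[1/K_0,K_0]$, and define
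\[
\ell_i^h(x)=\I(\Omega)\,\pi(0)^\top\Gamma^{-1}\pi_i/(nh^d).
\]
Below, $\|\cdot\|_{(r)}$ is the $L^r$ norm over the training set. The next lemma is a standard bound for local polynomial regression.

\begin{lemma}
\label{lem:locpoly}
For a bounded function $T$ on $\sY$, let $m_T(x)=\int T(y)f(y|x)\,dy$. Then
\[
\Big\|\sum_i\ell_i^h(x)T(Y_i')-m_T(x)\Big\|_{(6)}\le K\Big(\|T\|_1h^\beta+\frac{\|T\|_2}{\sqrt{nh^d}}+\frac{\|T\|_\infty}{nh^d}\Big).
\]
\end{lemma}

\begin{proof}
Bernstein's inequality for the entries of $\Gamma$ gives $\P(\Omega^c)\le K\exp(-nh^d/K)$. On $\Omega^c$ the error is at most $L\|T\|_1\le L\|T\|_2$, so this event is absorbed in the second term.

On $\Omega$, the weights reproduce polynomials of degree less than $\beta$, each is at most $K/(nh^d)$ in absolute value, and at most $K_0nh^d$ are nonzero. Since $m_T$ has H\"older norm at most $L\|T\|_1$, the bias given the features is at most $K\|T\|_1h^\beta$. The centered sum has conditional variance at most $K\|T\|_2^2/(nh^d)$, and its terms are bounded by $K\|T\|_\infty/(nh^d)$. Bernstein's inequality bounds its sixth moment as claimed.
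\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(a)]
We have $2^{jk}/(nh_j^d)=h_j^{2\beta}$, and $h_{j_n}^\beta$ has the order of $\zeta_n$. The function $Q_j(y,\cdot)$ is bounded by $K2^{jk}$ and supported on a set of volume at most $K2^{-jk}$. By Lemma~\ref{lem:locpoly}, the $j$-th term of $\tf$ estimates $Q_jf$ with error at most $Kh_j^\beta$. These errors grow geometrically, and $|\Pi_{j_n}f-f|\le K2^{-j_n\beta}\le K\zeta_n$. Hence $\|\tf(y|x)-f(y|x)\|_{(6)}\le K\zeta_n$. Since $|\hf-f|\le K(|\tf-f|+\int|\tf-f|\,dy)$, the same bound holds for $\Delta=|\hf-f|$. In particular, $\|v(x)\|_{(6)}\le K\zeta_n$.

To bound $B$, we combine pointwise errors with the margin condition, as in \citet{Audibert2007}. Its integrand is at most $\min\{\Delta,4\Delta^3/(f-q)^2\}$, and $q\le L$. By Minkowski's inequality and \eqref{eq:band}, applied on dyadic shells,
\[
\|B(x)\|_{(2)}\le K\zeta_n\int\min\Big\{1,\frac{\zeta_n^2}{(f-q)^2}\Big\}\,dy\le K\zeta_n^2.
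\]
Thus $R\le K\zeta_n^2$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}(b)]
By Theorem~\ref{thm:coverage}, it suffices to show that $\|\tau(x)\|_{(2)}\le K\rho_n$ for each $x$. Values of $u$ with $|u-\alpha|>2v$ do not contribute to the supremum that defines $\tau$. For the other values, $C=\{U>u\}$ has coverage error at most $3v$ in absolute value, and $F_x(u)-u=\int_C(\hf-f)\,d\mu$. Lemma~\ref{lem:geometry} gives
\[
\tau\le\Big|\int_{C^*}(\hf-f)\,dy\Big|+K(v^2+B).
\]
By the definition of $\hf$, and since $f\ge1/L$ implies $\tf_-\le L(\tf-f)^2$,
\[
\Big|\int_{C^*}(\hf-f)\,dy\Big|\le K\Big(\Big|\int_{C^*}(\tf-f)\,dy\Big|+\Big|\int_{\sY}(\tf-f)\,dy\Big|+\int(\tf-f)^2\,dy\Big).
\]
The terms $v^2$, $B$ and $\int(\tf-f)^2\,dy$ have $\|\cdot\|_{(2)}$ norm at most $K\zeta_n^2$. Moreover, $\zeta_n^2\le\rho_n$ because $k\le\beta k<2\beta+d$.

It remains to bound $\int_E(\tf-f)\,dy$ for $E=C^*(x)$ and $E=\sY$. With $T_j=Q_j\I_E$, this integral equals
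\[
\sum_{j=0}^{j_n}\Big\{\sum_i\ell_i^{h_j}(x)T_j(Y_i')-m_{T_j}(x)\Big\}+\int_E(\Pi_{j_n}f-f)\,dy.
\]
Since $f$ is Lipschitz, the dyadic cubes of side $2^{-j}$ on which $\I_E$ is not constant lie in $\{|f-q|\le K2^{-j}\}$. By \eqref{eq:band}, their total volume is at most $K2^{-j}$. Hence $T_j$ is bounded by $K$ and supported on a set of volume at most $K2^{-j}$. By Lemma~\ref{lem:locpoly}, the $j$-th term has norm at most
\[
K\big(2^{-j}h_j^\beta+2^{-j(1+k)/2}h_j^\beta+2^{-jk}h_j^{2\beta}\big)\le K2^{-j}h_j^\beta=K\rho_n\,2^{-j\{1-\beta k/(2\beta+d)\}}.
\]
These bounds sum to at most $K\rho_n$. Finally, $\Pi_{j_n}f-f$ integrates to zero on each dyadic cube of side $2^{-j_n}$. The last integral is therefore at most $K2^{-j_n}\zeta_n\le K2^{-j_n}h_{j_n}^\beta\le K\rho_n$ in absolute value.
\end{proof}

\end{document}
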